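# On the smallest eigenvalue of kernels for rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows kernel is widely used for regression and testing with ranking data. Mania, Ramdas, Wainwright, Jordan and Recht showed that it is universal, since all of its Fourier matrices are strictly positive definite. We determine how far these matrices are from being singular. Consider rankings of $d$ objects and a bandwidth $\nu$, and put $q=e^{-\nu}$. For every $d$ and every $\nu\ge\log 3$, we prove that the smallest eigenvalue is exactly $\prod_{j=1}^d\frac{1-(-q)^j}{1+q}$, and that it occurs only at the sign representation. The threshold $\log 3$ cannot be lowered to $0.83$. At every bandwidth, the smallest eigenvalue lies between $(1-q)^{d-1}$ and $(3(1-q^2))^{d-1}$. For small $\nu$, the correct base of the exponential is therefore of order $\nu$, whereas Bożejko's bound has base $\exp(-(\pi^2/8+o(1))/\nu)$. We also obtain two-sided bounds for the polynomial kernels of every degree.

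## 1 Introduction

Surveys, elections and recommender systems all produce observations that are rankings. Kernel methods handle such data by embedding permutations in a Hilbert space. A universal kernel can represent every function of a ranking and separate every pair of distributions. Universality does not say how large a norm the representation needs, or how small the separation can be. Both are governed by one number, the smallest eigenvalue of the kernel.

As a running example, take the Eurobarometer survey analyzed by Mania et al. [8], in which each respondent ranks $d=6$ news sources. For prediction with the Mallows kernel, cross-validation selected the bandwidth $\nu=0.1$. At that bandwidth, the best earlier estimate known to us guarantees only a smallest eigenvalue of about $5\times10^{-23}$. Table 1 compares it with the guarantees proved here.

| Bandwidth $\nu$ | Bound from [2] | This paper |
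|---|---|---|
| $0.1$ | $4.9\times10^{-23}$ | $7.8\times10^{-6}$ |
| $0.2$ | $1.1\times10^{-10}$ | $2.0\times10^{-4}$ |
| $\log 3$ | $0.103$ | $0.217$ (attained) |

*Table 1: Rounded lower bounds on the smallest eigenvalue of the Mallows kernel for $d=6$.*

### 1.1 Positivity of the Mallows kernel

Jiao and Vert [7] brought the Kendall and Mallows kernels into machine learning. Mania et al. [8, Theorems 5 and 6] proved that the Mallows kernel, and the polynomial kernels of degree at least $d-1$, have strictly positive definite Fourier transforms. Their statements contain no eigenvalue bounds.

The same matrix appears in mathematical physics as the $q$-symmetrizer. In that setting, strict positivity was proved by Bożejko and Speicher [3, 4] and by Zagier [12], who also computed the determinant. Meljanac and Svrtan [9] gave formulas for the entries of the inverse.

Quantitative bounds go back to Dykema and Nica [6] and Bożejko [2], who compare the matrices for $n$ and $n+1$ objects. Iterating [2, Theorem 1] shows that the smallest eigenvalue is at least $\omega(q)^{d-1}$, where

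$$
\omega(q)^2=\frac1{1-q^2}\prod_{j\ge1}\frac{1-q^j}{1+q^j},\qquad q=e^{-\nu}. \tag{1}
$$

This constant remains in use; see, for instance, [10, Lemma 2.2]. It deteriorates quickly at small bandwidths, since $\log\omega(e^{-\nu})\sim-\pi^2/(8\nu)$ as $\nu\to0$.

### 1.2 Contributions

Section 2 fixes notation, and Section 3 states the results on the Mallows kernel. Theorem 1 replaces $\omega(q)$ by $1-q$ and shows that this base is optimal up to an absolute factor. Our main result, Theorem 2, gives the exact smallest eigenvalue for all $d$ when $\nu\ge\log3$. Proposition 3 shows that a restriction on $\nu$ is necessary. Theorem 4 shows that the decay in $d$ is purely exponential at every bandwidth, with a rate that is not analytic in $\nu$. Section 4 treats the polynomial kernels. All proofs are in the appendix.

## 2 An overview of kernels and their spectra

**Kernels on $\mathbb S_d$.** Let $d\ge2$ and $N=\binom d2$. A permutation $\sigma\in\mathbb S_d$ gives rank $\sigma(i)$ to object $i$. The number of pairs that $\sigma$ and $\sigma'$ order differently is $n_d(\sigma,\sigma')=\operatorname{inv}(\sigma'\sigma^{-1})$, where $\operatorname{inv}$ counts inversions. The Kendall, Mallows and polynomial kernels are

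$$
k_\tau=1-\frac{2n_d}{N},\qquad k_m^\nu=e^{-\nu n_d},\qquad k^p=(1+k_\tau)^p .
$$

Throughout, $\nu>0$ and $q=e^{-\nu}$.

**Fourier transform.** Each of these kernels has the form $k(\sigma'\sigma^{-1})$. Its Fourier transform is $\widehat k(\rho_\lambda)=\sum_\sigma k(\sigma)\rho_\lambda(\sigma)$, where $\rho_\lambda$ is the orthogonal irreducible representation (irrep) indexed by the partition $\lambda\vdash d$. The irrep $\rho_{(d)}$ is trivial, and $\rho_{(1,\dots,1)}$ is the sign.

**Smallest eigenvalue.** The $d!\times d!$ Gram matrix $M$ of $k$ represents $\sum_\sigma k(\sigma)\sigma$ in the regular representation. Its eigenvalues are therefore those of the matrices $\widehat k(\rho_\lambda)$. We write $\mu_d(k)$ for the smallest one, and abbreviate $\mu_d(\nu)=\mu_d(k_m^\nu)$.

**Norms and discrepancies.** For distributions $P,Q$ on $\mathbb S_d$, the maximum mean discrepancy satisfies $\operatorname{MMD}_k^2(P,Q)=(P-Q)^\top M(P-Q)$. If $M$ is invertible, every function $f$ lies in the reproducing kernel Hilbert space $\mathcal F_k$, and $\|f\|_{\mathcal F_k}^2=f^\top M^{-1}f$.

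**$t$-factorials.** We put $[n]_t=1+t+\dots+t^{n-1}$ and $[n]_t!=[1]_t\cdots[n]_t$. Recall that $\sum_{\sigma\in\mathbb S_n}t^{\operatorname{inv}(\sigma)}=[n]_t!$.

## 3 Fourier analysis of the Mallows kernel

The first result holds at every bandwidth.

**Theorem 1.** *For all $d\ge2$ and $\nu>0$,*

$$
(1-q)^{d-1}\;\le\;\mu_d(\nu)\;\le\;\frac1d\bigl(3(1-q^2)\bigr)^{d-1}.
$$

*In particular, $\widehat{k_m^\nu}(\rho_\lambda)\succeq(1-e^{-\nu})^{d-1}I$ for every $\lambda\vdash d$.*

The two bases differ by a factor less than $6$, uniformly in $d$ and $\nu$. The lower bound improves on (1) at every bandwidth, because

$$
\frac{\omega(q)^2}{(1-q)^2}=\frac1{1-q^4}\prod_{j\ge3}\frac{1-q^j}{1+q^j}<1 .
$$

On a range of bandwidths that does not depend on $d$, we can find the optimal constant.

**Theorem 2.** *Let $d\ge2$ and $\nu\ge\log3$. Then*

$$
\mu_d(\nu)=[d]_{-q}!=\prod_{j=1}^d\frac{1-(-q)^j}{1+q}.
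$$

*This is the value of $\widehat{k_m^\nu}$ at the sign representation. At every other irrep, $\widehat{k_m^\nu}(\rho_\lambda)\succ[d]_{-q}!\,I$.*

The largest eigenvalue of the Gram matrix is its row sum $[d]_q!$. In this range the condition number is thus exactly $[d]_q!/[d]_{-q}!$. The hypothesis $\nu\ge\log3\approx1.10$ cannot be weakened by much.

**Proposition 3.** *If $2\cosh\nu<1+\sqrt3$, and in particular if $\nu\le0.83$, then $\mu_4(\nu)<[4]_{-q}!$.*

The change of behavior persists when the number of objects grows.

**Theorem 4.** *For each $\nu>0$ there are constants $c(\nu)>0$ and $C_\nu<\infty$ such that*

$$
C_\nu^{-1}c(\nu)^d\le\mu_d(\nu)\le C_\nu\,c(\nu)^d\qquad\text{for all }d\ge2 .
$$

*The rate satisfies $1-q\le c(\nu)\le3(1-q^2)$, and it equals $1/(1+q)$ when $\nu\ge\log3$. It is not real-analytic on $(0,\infty)$.*

These results give quantitative forms of the characteristic and universal properties.

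**Corollary 5.** *Let $k=k_m^\nu$. For all distributions $P,Q$ and all functions $f$ on $\mathbb S_d$,*

$$
\operatorname{MMD}_k^2(P,Q)\ge(1-q)^{d-1}\|P-Q\|_2^2,\qquad \|f\|^2_{\mathcal F_k}\le\frac{\|f\|_2^2}{(1-q)^{d-1}} .
$$

*If $\nu\ge\log3$, both inequalities hold with $[d]_{-q}!$ in place of $(1-q)^{d-1}$. Equality then holds exactly when $P-Q$, respectively $f$, is a multiple of the sign function.*

This follows from Theorems 1 and 2 and the formulas of Section 2. For $\nu\ge\log3$, the uniform distributions on even and on odd rankings are therefore a hardest pair to separate, relative to their $\ell_2$ distance.

The lower bounds also hold in every unitary representation of $\mathbb S_d$, and twisting by the sign replaces $q$ with $-q$. So for $-1<t<1$, the $t$-symmetrizer on $d$-fold tensors is at least $(1-|t|)^{d-1}$. For $|t|\le1/3$, it is at least $[d]_{-|t|}!$.

## 4 The family of polynomial kernels

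The same tools make the universality theorem for $k^p$ in [8] quantitative.

**Theorem 6.** *Let $d\ge2$, let $p\ge1$ be an integer, and put $\theta=\min\{1,p/N\}$. If $p<d-1$, then $\mu_d(k^p)=0$. If $p\ge d-1$, then*

$$
(\theta/e^2)^{d-1}\le 2^{-p}\mu_d(k^p)\le2(6\theta)^{d-1}.
$$

The factor $2^{-p}$ normalizes the kernel to have unit diagonal. The vanishing for $p<d-1$ is included for completeness; it also follows from the work of Varchenko and Gelfand [11] on Heaviside functions.

The two-sided bound separates two scales. The kernel becomes universal at degree $d-1$, where its normalized smallest eigenvalue is only $d^{-d}e^{O(d)}$. That eigenvalue reaches $e^{-O(d)}$ exactly when the degree is at least of order $d^2$.

## 5 Conclusions

We have found the smallest Fourier eigenvalue of the Mallows kernel exactly for $\nu\ge\log3$. For the remaining bandwidths, and for the polynomial kernels, we have found it up to an absolute factor per object.

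Two questions remain open. The least threshold above which the formula of Theorem 2 holds for all $d$ lies between $0.83$ and $\log 3$, but we do not know its value. We also do not know whether $c(\nu)/\nu$ converges as $\nu\to0$; its limit points lie in $[1,6]$.

## Appendix: Outline

Appendix A proves the results in the order in which they were stated. Appendix B lists the facts from representation theory that we use. Appendix C proves an algebraic lemma that goes back to Bożejko and Speicher.

## A Proofs of main results

We work in the group algebras $\mathbb R[\mathbb S_n]$, $n\ge0$, with unit $1_n$ and involution $\sigma^*=\sigma^{-1}$. The norm and the order $\preceq$ are those of the regular representation, so both can be checked irrep by irrep.

For $A\in\mathbb R[\mathbb S_a]$ and $B\in\mathbb R[\mathbb S_b]$, we view $A\otimes B$ in $\mathbb R[\mathbb S_{a+b}]$, with $A$ acting on the first $a$ points and $B$ on the last $b$. Then $\|A\otimes B\|=\|A\|\|B\|$, and $A\otimes B\succeq0$ whenever $A,B\succeq0$.

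Let $s_i$ be the transposition $(i,i+1)$, let $h_i=1-s_i\succeq0$, and let $w_n$ be the permutation that reverses $1,\dots,n$. For $t=\pm q$, define

$$
K_n=\sum_{\sigma\in\mathbb S_n}t^{\operatorname{inv}(\sigma)}\sigma .
$$

The $*$-automorphism $\sigma\mapsto\operatorname{sign}(\sigma)\sigma$ exchanges $t=q$ and $t=-q$. For either choice, the smallest eigenvalue of $K_d$ is therefore $\mu_d(\nu)$.

### A.1 Proof of Theorem 1

Let $\Gamma_\sigma$ be the set of the $d-1$ pairs of objects that $\sigma$ ranks consecutively. As observed in [8], the comparisons on these pairs determine $\sigma$. The next lemma turns this observation into an eigenvalue bound.

**Lemma 7.** *Let $G$ be a random set of pairs of objects. Let $k(\sigma,\sigma')$ be the probability that $\sigma$ and $\sigma'$ agree on every pair in $G$. Then the smallest eigenvalue of the Gram matrix of $k$ is at least $\min_\sigma\mathbb P(\Gamma_\sigma\subseteq G)$.*

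*Proof.* For fixed $G$, agreement on $G$ is an equivalence relation on $\mathbb S_d$. If $\Gamma_\sigma\subseteq G$, then $\{\sigma\}$ is one of its classes. Hence, for every $f$,

$$
f^\top Mf=\mathbb E\sum_{\text{classes }C}\Bigl(\sum_{\sigma\in C}f(\sigma)\Bigr)^2\ge\sum_\sigma\mathbb P(\Gamma_\sigma\subseteq G)f(\sigma)^2.\qquad\square
$$

Include each pair in $G$ independently with probability $1-q$. The resulting kernel is $q^{n_d}$, which proves the lower bound of Theorem 1.

Consequently $L_n:=K_n^{-1}$ exists and is positive definite, and

$$
\|L_n\|\le r^{n-1}\quad(n\ge1),\qquad\text{where } r=\frac1{1-q}. \tag{2}
$$

Conjugation by $w_j$ preserves the number of inversions, so $w_j$ commutes with $L_j$. Thus the element

$$
X_j=(-1)^{j-1}t^{\binom j2}w_jL_j\qquad(j\ge1)
$$

is self-adjoint. The following lemma is proved in Appendix C.

**Lemma 8.** *For $t=\pm q$:*

*(a) $L_n=\sum_{j=1}^nL_{n-j}\otimes X_j$ for all $n\ge1$.*

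*(b) $L_a\otimes L_b\preceq\prod_{i=1}^b(1-q^i)^{-1}\,L_{a+b}$ for all $a,b\ge0$. In particular, $L_a\otimes1_i\preceq r^iL_{a+i}$ for all $i\ge0$.*

For the upper bound, let $u_n$ be the coefficient of the identity in $L_n$. It is a diagonal entry of the inverse Gram matrix, so $\mu_d(\nu)\le1/u_d$.

For $n\ge2$, the permutation $w_n$ lies in no subgroup $\mathbb S_{n-j}\times\mathbb S_j$ with $0<j<n$. By Lemma 8(a), its coefficient in $L_n$ equals its coefficient in $X_n$, which is $(-1)^{n-1}t^{\binom n2}u_n$. The coefficient of the identity in $X_n$ is therefore $z^{\binom n2}u_n$, where $z=q^2$. This also holds for $n=1$. Comparing coefficients of the identity in Lemma 8(a) now gives

$$
\bigl(1-z^{\binom n2}\bigr)u_n=\sum_{j=1}^{n-1}z^{\binom j2}u_ju_{n-j}\quad(n\ge2),\qquad u_1=1 .
$$

Put $y=3(1-z)$. We prove by induction that $u_n\ge ny^{1-n}$. Let $n\ge2$ and $Z=\sum_{j=1}^{n-1}jz^{\binom j2}$. Telescoping gives

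$$
1-z^{\binom n2}=\sum_{j=1}^{n-1}z^{\binom j2}(1-z^j)\le(1-z)Z .
$$

Both $n-j$ and $z^{\binom j2}$ decrease in $j$. Chebyshev's sum inequality with weights $j$ therefore gives

$$
\sum_{j=1}^{n-1}j(n-j)z^{\binom j2}\ge\frac{\sum_{j<n}j(n-j)}{\sum_{j<n}j}\,Z=\frac{n+1}3Z .
$$

By the induction hypothesis, $u_n\ge y^{2-n}\frac{n+1}{3(1-z)}\ge ny^{1-n}$. This proves the upper bound. $\square$

### A.2 Proof of Theorem 2

Take $t=-q$ with $0<q\le1/3$, so that $r\le3/2$. Let $\alpha_n=1/[n]_t!$ be the value of $L_n$ at the trivial representation. The sign twist exchanges the trivial and sign representations. It therefore suffices to prove that

$$
D:=\alpha_d1_d-L_d\succeq0,
$$

and that $D$ is strictly positive definite at every nontrivial irrep.

We expand $D$ into terms indexed by intervals of $\{1,\dots,d\}$. Intervals of length two give positive terms, and these will be shown to dominate all the others.

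**An interval expansion.** Let $\xi_j$ be the value of $X_j$ at the trivial representation, and put

$$
H_j=\xi_j1_j-X_j=(-1)^{j-1}t^{\binom j2}(\alpha_j1_j-w_jL_j).
$$

Consider the ring $\prod_{n\ge0}\mathbb R[\mathbb S_n]$ of formal series with product $\otimes$. In it, set

$$
L=\sum_{n\ge0} L_n,\qquad X=\sum_{j\ge1} X_j,\qquad \alpha=\sum_{n\ge0}\alpha_n1_n,\qquad \xi=\sum_{j\ge1}\xi_j1_j .
$$

Lemma 8(a) says that $L=(1-X)^{-1}$. Evaluating that lemma at the trivial representation gives $\alpha=(1-\xi)^{-1}$. Hence $\alpha-L=L\otimes(\xi-X)\otimes\alpha$. Since $H_1=0$, the component of degree $d$ reads

$$
D=\sum_{\substack{l+j+b=d\\ l,b\ge0,\ j\ge2}}\alpha_b\,L_l\otimes H_j\otimes1_b . \tag{3}
$$

**Bounds for a single interval.** Put $\kappa=q/(1-q^2)$ and

$$
\gamma_3=\frac5{14},\qquad\gamma_4=\frac3{80},\qquad\gamma_j=\frac89j^2\Bigl(\frac32\Bigr)^{j-2}3^{-\binom j2}\quad(j\ge5).
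$$

**Lemma 9.** *We have $H_2=\kappa h_1$. For $j\ge3$,*

$$
H_j\succeq-3q\kappa\gamma_j\,(h_1+\dots+h_{j-1}). \tag{4}
$$

*In addition,*

$$
H_3\succeq-3q\kappa\gamma_3\,\bigl(\tfrac56h_1+\tfrac43h_2\bigr). \tag{5}
$$

*Proof.* All the elements in the statement vanish at the trivial representation, so we consider only the other irreps. At the sign representation of $\mathbb S_2$,

$$
H_2=q\Bigl(\frac1{1-q}+\frac1{1+q}\Bigr)=2\kappa,
$$

which proves the first claim.

By (B3), at every nontrivial irrep of $\mathbb S_j$ we have $h_1+\dots+h_{j-1}\succeq g_j$, where $g_j=2-2\cos(\pi/j)$. At the two nontrivial irreps of $\mathbb S_3$ we also have $\frac56h_1+\frac43h_2\succeq1=g_3$. This is clear at the sign representation. At $\rho_{(2,1)}$, fact (B1) gives $(5s_1+8s_2)^2=49$, so that $5h_1+8h_2\succeq13-7=6$.

Since $H_j$ is self-adjoint, it remains to show that $\|H_j\|/(3q\kappa)\le g_j\gamma_j$. We use the bounds $[3]_t\ge7/9$ and $[4]_t\ge20/27$, which hold for $q\le1/3$.

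*Case $j=3$.* By (B1), $K_3=(1-q^2)(1+qw_3)$ at $\rho_{(2,1)}$. At the sign representation, $K_3=[3]_q!\ge1$. So $L_3$ has norm at most $1/((1-q^2)(1-q))$ at both irreps, and

$$
\frac{\|H_3\|}{3q\kappa}\le\frac q3\Bigl(\frac{1+q}{[3]_t}+\frac1{1-q}\Bigr)\le\frac19\Bigl(\frac{12}7+\frac32\Bigr)=\frac5{14}.
$$

*Case $j=4$.* By (2), $\|H_4\|\le q^6(\alpha_4+r^3)$. Thus

$$
\frac{\|H_4\|}{3q\kappa}\le\frac{q^4}3\Bigl(\frac{1+q}{[3]_t[4]_t}+(1+q)r^2\Bigr)\le\frac1{243}\Bigl(\frac{81}{35}+3\Bigr)<0.0219<(2-\sqrt2)\,\frac3{80}.
$$

*Case $j\ge5$.* By (2), $\alpha_j\le\|L_j\|\le r^{j-1}$. Thus

$$
\frac{\|H_j\|}{3q\kappa}\le\frac23q^{\binom j2-2}(1+q)r^{j-2}\le8\Bigl(\frac32\Bigr)^{j-2}3^{-\binom j2}=\frac9{j^2}\gamma_j .
$$

Finally, $g_j=4\sin^2(\pi/(2j))\ge9/j^2$, because $\sin x\ge3x/\pi$ on $[0,\pi/6]$. $\square$

**Absorbing the longer intervals.** For $0\le a\le d-2$, write $m=d-2-a$ and define

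$$
T_a=\alpha_m\,L_a\otimes h_1\otimes1_m\succeq0,\qquad\text{with } h_1\in\mathbb R[\mathbb S_2].
$$

The terms of (3) with $j=2$ add up to $\kappa\sum_aT_a$.

Tensoring with $L_l\succeq0$ preserves inequalities, so we may apply Lemma 9 to the remaining terms. We use (5) for the single term with $j=3$ and $b=0$, and (4) for all the others.

Consider the term $(l,j,b)$ and the summand $h_{i+1}$ in its bound, where $0\le i\le j-2$. Put $a=l+i$, so that $m=b+j-2-i$. By Lemma 8(b),

$$
3q\,\alpha_b\,L_l\otimes1_i\otimes h_1\otimes1_m\;\preceq\;\Bigl(\frac32\Bigr)^i\,\eta\;T_a,\qquad\text{where }\ \eta=3q\,\frac{\alpha_b}{\alpha_m}=3q\prod_{n=b+1}^m[n]_t .
$$

Each factor $[n]_t=(1-(-q)^n)/(1+q)$ lies in $(0,1]$, and it is at most $1-q+q^2$ when $n\ge2$. Hence $\eta\le1$ in all cases, and

$$
\eta\le3q(1-q+q^2)\le\frac79\qquad\text{if } m\ge2\text{ and } i<j-2 .
$$

Now fix $a$. Each pair $(j,i)$ arises from at most one term of (3), and only if $j-2-i\le m$. We add up the multiples of $\kappa T_a$ that are subtracted.

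The terms with $j\ge5$ contribute at most

$$
\sum_{j\ge5}\gamma_j\sum_{i=0}^{j-2}\Bigl(\frac32\Bigr)^i\le\sum_{j\ge5}\frac83j^2\Bigl(\frac94\Bigr)^{j-2}3^{-\binom j2}<0.014 .
$$

Here the first summand is below $0.013$, and each later summand is at most $1/75$ of the one before it.

The terms with $j=3$ and $j=4$ contribute at most the following amounts.

| | $j=3$ | $j=4$ | Sum |
|---|---|---|---|
| $m=0$ | $\frac5{14}\cdot\frac43\cdot\frac32$ | $\frac3{80}\cdot\frac94$ | $<0.799$ |
| $m=1$ | $\frac5{14}\left(\frac56+\frac32\right)$ | $\frac3{80}\left(\frac32+\frac94\right)$ | $<0.974$ |
| $m\ge2$ | $\frac5{14}\left(\frac79+\frac32\right)$ | $\frac3{80}\left(\frac79+\frac79\cdot\frac32+\frac94\right)$ | $<0.971$ |

In every case the total, including $j\ge5$, is below $0.99$. Therefore

$$
D\succeq\frac\kappa{100}\sum_{a=0}^{d-2}T_a\succeq0 .
$$

**The case of equality.** Suppose that $Dv=0$ for a nonzero vector $v$ in some irrep. Then $T_av=0$ for every $a$. Now $T_a=\alpha_m(L_a\otimes1_{d-a})h_{a+1}$, and $L_a\otimes1_{d-a}$ is invertible. So $s_{a+1}v=v$ for every $a$, and the irrep is trivial. $\square$

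### A.3 Proof of Proposition 3

Take $t=q$. By (8) in Appendix C,

$$
K_4=(1+qs_3+q^2s_2s_3+q^3s_1s_2s_3)(K_3\otimes1_1).
$$

We evaluate this at $\rho_{(2,2)}$ using (B1) and (B2). Writing $w=s_1s_2s_1$, we obtain

$$
(1+qs_1+q^2s_2s_1+q^3w)(1-q^2)(1-qw)=(1-q^2)^2\bigl(1+q^2+q(s_1-w)\bigr).
$$

The matrix $s_1-w$ has trace $0$ and square $3$. Hence $(1-q^2)^2(1-\sqrt3q+q^2)$ is an eigenvalue of $K_4$. Subtracting $[4]_{-q}!=(1-q)^2(1-q+q^2)(1+q^2)$ from it leaves

$$
q^2(1-q)^2(3-\sqrt3)\bigl(q+q^{-1}-1-\sqrt3\bigr).
$$

This is negative when $2\cosh\nu<1+\sqrt3$. $\square$

### A.4 Proof of Theorem 4

Let $\ell_n=\|L_n\|$, so that $\mu_d(\nu)=1/\ell_d$. Lemma 8(b) gives

$$
\ell_a\ell_b\le C\ell_{a+b},\qquad C=\prod_{i\ge1}(1-q^i)^{-1},
$$

and also $\ell_{a-i}\le r^i\ell_a$.

Iterating Lemma 8(a) writes $L_n$ as the sum of $X_{j_1}\otimes\dots\otimes X_{j_s}$ over all compositions of $n$. A composition of $a+b$ either has a break after position $a$, or has one part that covers both $a$ and $a+1$. Hence

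$$
L_{a+b}=L_a\otimes L_b+\sum_{i=1}^a\sum_{j=1}^bL_{a-i}\otimes X_{i+j}\otimes L_{b-j}.
$$

By (2), $\|X_n\|\le q^{\binom n2}r^{n-1}$. It follows that

$$
\ell_{a+b}\le C'\ell_a\ell_b,\qquad C'=1+\sum_{n\ge2}(n-1)q^{\binom n2}r^{2n-1}<\infty .
$$

Thus $\ell_n/C$ is supermultiplicative and $C'\ell_n$ is submultiplicative. By Fekete's lemma, $c(\nu)=\lim_n\ell_n^{-1/n}$ exists, and $\ell_n/C\le c(\nu)^{-n}\le C'\ell_n$ for all $n$. This proves the first assertion.

The bounds on $c(\nu)$ follow from Theorem 1. Its value for $\nu\ge\log3$ follows from Theorem 2, since $\prod_{j\ge1}(1-(-q)^j)$ converges to a positive number. If $c$ were real-analytic, it would equal $1/(1+e^{-\nu})>1/2$ for all $\nu>0$. This contradicts $c(\nu)\le3(1-q^2)\le6\nu$. $\square$

### A.5 Proof of Theorem 6

**Lower bound.** We have $2^{-p}k^p=(1-n_d/N)^p$. This is the kernel of Lemma 7 when $G$ is formed by $p$ independent uniform draws from the $N$ pairs. Put $m=d-1\le N$. The probability that $G$ contains $m$ given pairs is nondecreasing in $p$, so it suffices to treat $m\le p\le N$. The probability that each of these pairs is drawn exactly once is

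$$
m!\binom pm N^{-m}\Bigl(1-\frac mN\Bigr)^{p-m}\ge\Bigl(\frac me\Bigr)^m\Bigl(\frac pm\Bigr)^mN^{-m}e^{-m}=\Bigl(\frac{p}{e^2N}\Bigr)^m .
$$

Here we used $(1-m/N)^{p-m}\ge(1-m/N)^{N-m}\ge e^{-m}$, with $0^0=1$.

**Upper bound.** For every $\nu>0$,

$$
k_m^\nu=\sum_{j\ge0}e^{-\nu N}\frac{(\nu N)^j}{j!}\,2^{-j}k^j ,
$$

and every term is a positive semidefinite kernel. Keeping only the term $j=p$ and applying Theorem 1, we get

$$
2^{-p}\mu_d(k^p)\le\frac{p!\,e^{\nu N}}{(\nu N)^p}\cdot\frac{(6\nu)^{d-1}}d . \tag{6}
$$

If $p<d-1$, letting $\nu\to0$ in (6) gives $\mu_d(k^p)=0$. If $d-1\le p\le N$, choose $\nu=p/N$ in (6) and use

$$
p!\,e^pp^{-p}\le e\sqrt p\le ed/\sqrt2<2d . \tag{7}
$$

If $p>N$, then $2^{-p}\mu_d(k^p)\le1$, because the normalized kernel has unit diagonal. $\square$

## B Background in representation theory

The first two facts are standard.

**(B1)** The irreps of $\mathbb S_3$ are the trivial representation, the sign, and the two-dimensional $\rho_{(2,1)}$. At $\rho_{(2,1)}$, transpositions have trace $0$, and the class sums are

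$$
s_1+s_2+w_3=0,\qquad s_1s_2+s_2s_1=-1 .
$$

Consequently $K_3=(1-t^2)(1-tw_3)$ at this irrep.

**(B2)** The irrep $\rho_{(2,2)}$ of $\mathbb S_4$ is $\rho_{(2,1)}$ composed with the homomorphism $\mathbb S_4\to\mathbb S_3$ that sends $s_1,s_2,s_3$ to $s_1,s_2,s_1$.

The third fact is a theorem of Bacher [1]. It is also the case of a path in the theorem of Caputo, Liggett and Richthammer [5].

**(B3)** For $j\ge2$, at every nontrivial irrep of $\mathbb S_j$, all eigenvalues of $\sum_{i=1}^{j-1}(1-s_i)$ are at least $2-2\cos(\pi/j)$.

## C Miscellaneous proofs

We prove Lemma 8. Part (a) is a form of the inversion recursion of Bożejko and Speicher [4, Section 2], developed further in [9]. Part (b) adapts the comparison in [4, proof of Theorem 3.1].

Let $n=a+b$. Let $S_{a,b}$ be the sum of $t^{\operatorname{inv}(\sigma)}\sigma$ over the permutations $\sigma$ that increase on $\{1,\dots,a\}$ and on $\{a+1,\dots,n\}$. Every element of $\mathbb S_n$ is uniquely a product $\sigma\pi$ with such a $\sigma$ and with $\pi\in\mathbb S_a\times\mathbb S_b$, and the inversion numbers add. Thus

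$$
K_n=S_{a,b}\,(K_a\otimes K_b). \tag{8}
$$

**Part (a).** For $1\le m\le n$, let $U_m$ be the sum of $t^{\operatorname{inv}(\sigma)}\sigma$ over the permutations with $\sigma(1)<\dots<\sigma(m)>\dots>\sigma(n)$. Put $U_0=U_{n+1}=0$. By (8),

$$
K_n\bigl(L_a\otimes t^{\binom b2}L_bw_b\bigr)=S_{a,b}\bigl(1_a\otimes t^{\binom b2}w_b\bigr)=U_a+U_{a+1}.
$$

The last equality holds because both sides sum $t^{\operatorname{inv}(\sigma)}\sigma$ over the permutations that increase on the first $a$ points and decrease on the last $b$.

Multiply by $(-1)^b$ and sum over $0\le b\le n$. The right side telescopes to zero. Since $K_n$ is invertible, $L_n-\sum_{b=1}^nL_{n-b}\otimes X_b=0$.

**Part (b).** Put $B=K_a\otimes K_b\succ0$. By (8), the self-adjoint element $B^{-1/2}K_nB^{-1/2}$ is similar to $S_{a,b}$. Its eigenvalues are therefore at most

$$
\|S_{a,b}\|\le\frac{[n]_q!}{[a]_q!\,[b]_q!}\le\prod_{i=1}^b\frac1{1-q^i}.
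$$

Hence $K_n\preceq\prod_{i=1}^b(1-q^i)^{-1}B$, and taking inverses gives the first claim. The second follows by applying the case $b=1$ repeatedly. $\square$

## References

1. R. Bacher. Valeur propre minimale du laplacien de Coxeter pour le groupe symétrique. *J. Algebra* 167 (1994), 460–472.
2. M. Bożejko. Completely positive maps on Coxeter groups and the ultracontractivity of the $q$-Ornstein–Uhlenbeck semigroup. *Banach Center Publ.* 43 (1998), 87–93.
3. M. Bożejko and R. Speicher. An example of a generalized Brownian motion. *Comm. Math. Phys.* 137 (1991), 519–531.
4. M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Math. Ann.* 300 (1994), 97–120.
5. P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23 (2010), 831–851.
6. K. Dykema and A. Nica. On the Fock representation of the $q$-commutation relations. *J. Reine Angew. Math.* 440 (1993), 201–212.
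7. Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. *Proceedings of ICML*, 2015.
8. H. Mania, A. Ramdas, M. J. Wainwright, M. I. Jordan and B. Recht. On kernel methods for covariates that are rankings. arXiv:1603.08035.
9. S. Meljanac and D. Svrtan. Determinants and inversion of Gram matrices in Fock representation of $\{q_{kl}\}$-canonical commutation relations and applications to hyperplane arrangements and quantum groups. arXiv:math-ph/0304040.
10. A. Miyagawa and R. Speicher. A dual and conjugate system for $q$-Gaussians for all $q$. arXiv:2203.00547.
11. A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21 (1987), 255–270.
12. D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.* 147 (1992), 199–210.
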